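# The Price of Integrality in Online Knapsack with Critical-Value Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much deterministic online knapsack algorithms with a critical-value prediction lose when items cannot be split. Suppose weights are at most $\epsilon$ and unit values span a ratio $\theta$. The fractional guarantee of $2$ survives up to $\theta=\Theta(\epsilon^{-1/2})$ and no further. Beyond this threshold, the optimal ratio $c$ satisfies $(1-2/c)\ln(c-1)\sim\epsilon\ln(\theta\sqrt\epsilon)$. Up to lower-order terms, we also find the integral consistency-robustness frontier for point and interval predictions, and the optimal loss of a fractional-to-integral conversion. All three lower bounds come from an adversary that chooses item values by hedging a call option on the number of accepted items.

## 1 Introduction

Learning-augmented algorithms (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018) are judged by two competitive ratios: *consistency*, when the prediction is right, and *robustness*, when it is arbitrary. For packing problems, a common approach is to optimize these ratios for a fractional relaxation and then round. Fractional lower bounds leave open how much of the rounding loss is necessary.

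In online knapsack, items arrive one at a time and must be accepted or declined on arrival. Daneshvaramoli et al. (2025), henceforth DKL+, showed that one predicted number is enough for a constant ratio in the fractional problem (OFKP). This number is the *critical value*, the lowest unit value in the offline optimum. We study its use in the integral problem (OIKP), with weights at most $\epsilon$ and unit values in $[L,U]$. Write $\theta=U/L$ and $\tau=\epsilon\ln\theta$.

**Prior results.** The closest results, all from DKL+, are of three kinds. Appendix A.1 covers other work.

First, the optimal worst-case ratio for OFKP with unbounded values is $2$ given the critical value, and $2+\ln(u/\ell)$ given an interval $[\ell,u]$ that contains it. The algorithm MIX blends these solutions with a prediction-free algorithm to obtain robustness.

Second, the conversion Fr2Int transfers these guarantees to OIKP. For a parameter $\delta>0$, it loses the factor
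$$\frac{1+\delta}{1-\epsilon(\lceil\log_{1+\delta}\theta\rceil+1)}.$$
With the best $\delta$, this is $1+(2+o(1))\sqrt\tau$ as $\tau\to0$ and $\theta\to\infty$.

Third, no bounded ratio is possible for OIKP with unbounded values (their Theorem A.2). That construction needs $\theta$ exponential in $1/\epsilon$. For smaller $\theta$, we know of no lower bound beyond the fractional ones. This leaves the following question:

*How much of the **fractional** benefit of a critical-value prediction can an **integral** algorithm keep?*

**Contributions.** We give matching lower and upper bounds, summarized in Table 1.

▶ For trusted point predictions, ratio $2$ is achievable when $\theta\le\epsilon^{-1/2}/4$, and is impossible once $\theta$ exceeds a constant multiple of $\epsilon^{-1/2}$. We determine the optimal ratio asymptotically beyond this threshold (Theorems 3.1 and 3.3).

▶ For untrusted point and interval predictions, we characterize when consistency $c$ and robustness $R$ are jointly achievable. The necessary and sufficient conditions on $\ln\theta$ differ by $O(\ln R)$, uniformly in the item size (Theorems 4.2 and 4.3).

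▶ We give an asymptotically optimal conversion (Theorem 5.1). Its loss is $1+(1+o(1))\sqrt{2\tau}$ for small $\tau$. Thus the excess loss in the Fr2Int guarantee can be reduced by a factor of $\sqrt2$, and by no more.

**Table 1.** Optimal deterministic guarantees as $\epsilon\to0$. Here $m=1+\ln(u/\ell)$ is fixed and KL is binary relative entropy.

| Setting | Characterization | Regime |
|---|---|---|
| Trusted point, ratio $c$ | $(1-\frac2c)\ln(c-1)\sim\epsilon\ln(\theta\sqrt\epsilon)$ | $\theta\sqrt\epsilon\to\infty$ |
| Trusted interval, ratio $c$ | $\mathrm{KL}(1-\frac mc,\frac1c)=\tau$ | $\tau$ fixed |
| Consistency $c$, robustness $\beta/\epsilon$ | $\max_{0\le r\le\beta}[(1-\frac mc)\ln(1+r)-\ln(1+\frac rc)]=\tau$ | $\tau$ fixed |
| Conversion, loss $\kappa$ | $\ln\kappa-1+\frac1\kappa\sim\tau$ | $\theta\to\infty$ |

## 2 Problem Formulation and Preliminaries

**Online knapsack problem.** The capacity is $1$. Item $i$ has unit value $v_i\in[L,U]$, called its *value*, and weight $w_i\in(0,\epsilon]$. An integral algorithm irrevocably chooses $z_i\in\{0,1\}$ and earns $\mathrm{ALG}=\sum_iv_iw_iz_i$, subject to $\sum_iw_iz_i\le1$. It is $c$-competitive if $\mathrm{OPT}\le c\,\mathrm{ALG}$ on every input. Our lower bounds use the integral offline optimum, and our upper bounds hold even against the fractional one.

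**Assumptions.** The parameters $L,U,\epsilon$ are known. We take $\epsilon=1/k$ for an integer $k\ge2$. When a ratio $c$ is under discussion, we write $\rho=1/c$.

**Adversary model.** Algorithms are deterministic and, as in DKL+, the adversary is adaptive. We make no claim about randomized algorithms facing an oblivious adversary.

### 2.1 Preliminaries

Let $\mathrm{KL}(a,p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$. We use the standard inequalities
$$\mathrm{KL}(a,p)\le\frac{(a-p)^2}{p(1-p)},\qquad \Pr[\mathrm{Bin}(k,p)=i]\ge\frac{e^{-k\,\mathrm{KL}(i/k,\,p)}}{\sqrt{2k}}\quad(0\le i\le k).\tag{1}$$
The second follows from Lemma 17.5.1 of Cover & Thomas (2006), and is immediate for $i\in\{0,k\}$.

Our algorithms *post prices* $p_i$, meaning that $z_i=1$ exactly when $v_i\ge p_i$. For any *targets* $y_i\in[0,1]$, this gives $(v_i-p_i)(z_i-y_i)\ge0$. Hence
$$\sum_iv_iw_i(z_i-y_i)\ \ge\ \sum_ip_iw_i(z_i-y_i).\tag{2}$$

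### 2.2 Prediction Model

The critical value is $\hat v=\min\{v_i:\sum_{j:v_j>v_i}w_j<1\}$. A prediction is an interval $[\ell,u]\subseteq[L,U]$ of *width* $\sigma=u/\ell$, and it is *correct* if it contains $\hat v$. Point predictions have $\sigma=1$. An algorithm is *$c$-consistent* if it is $c$-competitive whenever the prediction is correct, and *$R$-robust* if it is always $R$-competitive.

Call an item *high* if its value exceeds $u$. Two facts follow from the definition of $\hat v$.

- If the prediction is correct, the high items weigh less than $1$ in total, and the fractional optimum uses no value below $\ell$.
- The prediction is correct if all values are at least $\ell$, some value is at most $u$, and the high items weigh less than $1$.

## 3 Integral Algorithms with Trusted Predictions

For $c\ge2$, define
$$\Gamma=k\,(1-2/c)\ln(c-1).$$
We show that the largest value range permitting ratio $c$ is $\sqrt k\,e^\Gamma$, up to a factor polynomial in $c+\Gamma$.

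### 3.1 Lower Bound for Point Predictions

**Theorem 3.1.** *If a deterministic algorithm for OIKP is $c$-competitive when given $\hat v$, then*
$$\theta\le e^9(c+\Gamma)^4\sqrt k\,e^\Gamma.$$

To see the idea, suppose exactly $k$ items fit. Items of critical value force the algorithm to spend $\rho k$ slots, after which $k$ high items arrive. A fractional algorithm takes a $\rho$ share of each. An integral algorithm must go above or below that share on every item. The next lemma chooses values so that these deviations add up to a loss unless many items are accepted, whatever the order of the decisions.

**Lemma 3.2 (Hedging adversary).** *Fix $n\ge1$, $y\in(0,1)$, $T\ge1$ and an integer $j$. Let $X_t\sim\mathrm{Bin}(t,y)$ and $N_i=z_1+\dots+z_i$. For $i=1,\dots,n$, offer the value*
$$v_i=1+(T-1)\Pr[X_{n-i}\ge j-N_{i-1}]\ \in[1,T].$$
*Then every sequence of decisions satisfies*
$$\sum_{i=1}^nv_i(z_i-y)=N_n-ny+(T-1)\big[(N_n-j)^+-\mathbb E(X_n-j)^+\big].$$

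*Proof.* Let $F_i(a)=\mathbb E(a+X_{n-i}-j)^+$ for integers $a$, and let $\Delta_i(a)=F_i(a+1)-F_i(a)=\Pr[X_{n-i}\ge j-a]$. Conditioning on one trial gives $F_{i-1}(a)=F_i(a)+y\Delta_i(a)$. Therefore
$$F_i(N_i)-F_{i-1}(N_{i-1})=(z_i-y)\Delta_i(N_{i-1}).$$
Sum over $i$, multiply by $T-1$, and add $\sum_i(z_i-y)$. ∎

Taking $j$ to be the number of free slots shows that
$$\theta<1+\frac k{\mathbb E\big(\mathrm{Bin}(k,\rho)-\lfloor(1-\rho)k\rfloor\big)^+}.$$
At $c=2$, the right side is $(1+o(1))\sqrt{8\pi k}$. Appendices A.2 and A.3 give the full proof of Theorem 3.1.

### 3.2 A Matching Algorithm

We first describe the quantity that drives our prices. Given $r>0$ and targets $y_i$, put $b=kr$ and $\lambda=k\ln(1+r)$, and define
$$P_0=1,\qquad P_i=P_{i-1}\Big(1+\frac{b\,w_i(z_i-y_i)}{1+ry_i}\Big).\tag{3}$$
Let $f_i=(1+r)^{z_i}/(1+ry_i)$ and $s_i=kw_i\le1$. Then $P_i/P_{i-1}=1-s_i+s_if_i$. This ratio lies between $1$ and $f_i$, and is at least $f_i^{s_i}$ by the weighted AM–GM inequality. With $W_t=\sum_{i\le t}w_iz_i$, we obtain
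$$\ln P_t\ \ge\ \lambda W_t-k\sum_{i\le t}w_i\ln(1+ry_i).\tag{4}$$

**Theorem 3.3.** *Given $\hat v$, OIKP has a deterministic algorithm that is*

*(a) $2$-competitive, if $\theta\le\sqrt k/4$;*

*(b) $c$-competitive, if $c>2$ and $1+\theta\ln(c-1)/c\le e^\Gamma/(c-1)^4$.*

*In particular, every ratio $c\ge2$ is achievable when $\theta\le\sqrt k\,e^\Gamma/(c+\Gamma)^7$.*

*Proof Sketch.* A reserve of size $\rho$ covers the first $\hat v$ of the optimum. It then suffices to collect a $\rho$ share of the excess values $v_i-\hat v$. Accepted items pay their full value, and this margin is the source of the factor $\sqrt k$. We use linear prices for (a) and a shifted version of (3) for (b). See Appendix A.4. ∎

**Corollary 3.4.** *As $\epsilon\to0$ and $\theta\sqrt\epsilon\to\infty$, the optimal ratio $c^*$ satisfies*
$$(1-2/c^*)\ln(c^*-1)=(1+o(1))\,\epsilon\ln(\theta\sqrt\epsilon).$$
*If also $\tau\to0$, then $c^*=2+(1+o(1))\sqrt{2\epsilon\ln(\theta\sqrt\epsilon)}$.*

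*Proof.* Treating $c\le4$ and $c>4$ separately gives $\ln c\le2+2\Gamma/k$. Hence $\ln(c+\Gamma)=o(\Gamma)$ as $k,\Gamma\to\infty$. For any fixed $\eta\in(0,1)$, apply Theorems 3.1 and 3.3 to the values of $c$ with $\Gamma=(1\mp\eta)\ln(\theta\sqrt\epsilon)$. The last claim uses $(1-2/c)\ln(c-1)\sim(c-2)^2/2$ as $c\to2$. ∎

For $k=\theta=1000$, part (b) gives ratio $2.1$, while the guarantee through Fr2Int is about $2.37$. For $\tau=1$ and $\epsilon\to0$, the optimum is about $5.68$ and the guarantee through Fr2Int is about $26.4$.

## 4 Integral Algorithms with Untrusted Predictions

**Track: a posted-price subroutine.** For items with values in $[a,a']$, the algorithm $\mathrm{Track}(a,r)$ maintains (3) and posts
$$p_i=\frac{aP_{i-1}}{1+ry_i}.$$
The variant $\mathrm{Track}^+(a,r)$ accepts everything until its accepted weight reaches $1/b$, and then starts $\mathrm{Track}(a,r)$. Neither checks the capacity. Feasibility will follow from part (ii) of the next lemma, which is proved in Appendix A.5.

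**Lemma 4.1.** *On every input:*

*(i) Both variants earn at least $\sum_iv_iw_iy_i$.*

*(ii) Track accepts weight at most $\epsilon+\frac1\lambda\big[\ln(a'/a)+k\sum_iw_i\ln(1+ry_i)\big]$. For $\mathrm{Track}^+$, this bound increases by $1/b+\epsilon$.*

*(iii) The fractional optimum is at most $\max\{1,b\}$ times the profit of $\mathrm{Track}^+$.*

For $2\le c\le R$ and prediction width $\sigma$, define
$$\mu=\frac1c+\frac{\ln\sigma}{k\ln(1+c/k)},\qquad \Psi=k\max_{0\le r\le R/k}\Big[(1-\mu)\ln(1+r)-\ln\Big(1+\frac rc\Big)\Big].$$
Up to rounding, $\mu$ is the capacity that consistency forces an algorithm to spend inside the predicted interval.

**Theorem 4.2.** *If $\ln(\theta/\sigma)\le\Psi-6\ln(1+R/k)-2$, then every prediction of width $\sigma$ admits a deterministic $c$-consistent, $R$-robust algorithm for OIKP.*

*Proof.* Since $\theta\ge\sigma$, we have $\Psi>0$, so the maximizing $r$ is positive. Let $b$ and $\lambda$ correspond to this $r$. Run three subroutines:

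- On values below $\ell$, run $\mathrm{Track}^+(L,r)$ with zero targets.
- On values in $[\ell,u]$, run $\mathrm{Track}^+(\ell,c/k)$ with zero targets.
- On high items, run $\mathrm{Track}^+(u,r)$. Use target $\rho$ while the total weight of high items seen, including the current one, is at most $1$. Afterwards use target $0$.

By Lemma 4.1(ii), the accepted weight is at most
$$\mu+6\epsilon+\frac2b+\frac{\ln(\theta/\sigma)+k\ln(1+\rho r)}{\lambda}.$$
This is at most $1$ by the hypothesis and $\lambda\le b$.

By (iii), each subroutine is $R$-competitive on its own items. The optimum is subadditive, so the algorithm is $R$-robust.

If the prediction is correct, OPT is at most the fractional optimum of the middle items plus the total profit of the high items. The algorithm earns a $\rho$ share of the former by (iii), and of the latter by (i). ∎

### 4.1 Optimality of the Trade-Off

**Theorem 4.3.** *If a deterministic algorithm for OIKP is $c$-consistent and $R$-robust for the prediction $[L,\sigma L]$, then*
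$$\ln(\theta/\sigma)\le\Psi+5\ln R+\ln8.$$

*Proof Sketch.* Rising values inside the interval use up capacity $\mu$. The hedging adversary then forces further acceptances while keeping the prediction correct. Finally, rising values that violate the prediction exhaust the remaining slots. Optimizing the hedge parameter $j$ yields $\Psi$. See Appendix A.6. ∎

**Corollary 4.4.** *Fix $\tau>0$ and $\sigma\ge1$, and put $m=1+\ln\sigma$. Let $\theta=e^{\tau k}$. The following hold for fixed $c\ge2$ and $\beta>0$, and all sufficiently large $k$.*

*(a) Consistency $c$ and robustness $\beta k$ are achievable for all predictions of width $\sigma$ if*
$$\max_{0\le r\le\beta}\big[(1-m/c)\ln(1+r)-\ln(1+r/c)\big]>\tau,$$
*and are not if the maximum is less than $\tau$.*

*(b) Let $c_\tau>1+m$ solve $\mathrm{KL}(1-m/c_\tau,1/c_\tau)=\tau$. Every consistency $c>c_\tau$ is achievable with robustness $kc(c-1-m)/m$. No consistency $c<c_\tau$ is achievable, even without a robustness requirement.*

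The proof is in Appendix A.6. By part (b), one can approach the optimal trusted ratio while robustness stays $O(\ln\theta)$, with a constant depending only on $\tau$ and $\sigma$. In contrast, the robustness guarantee of MIX diverges as its consistency guarantee approaches the trusted ratio.

## 5 The Optimal Conversion from OFKP to OIKP

A *conversion with loss $\kappa$* sees each item together with a fractional decision $\tilde x_i\in[0,w_i]$, where $\sum_i\tilde x_i\le1$. It makes feasible integral decisions online and earns at least $\frac1\kappa\sum_iv_i\tilde x_i$ on every input. This is the form of guarantee that DKL+ prove for Fr2Int.

**Theorem 5.1.** *Let $\kappa>1$ and $H=k(\ln\kappa-1+1/\kappa)$. A deterministic conversion with loss $\kappa$ exists if $\theta\le e^H/\kappa$. None exists if $\theta>e^7(\kappa+H)^4e^H$.*

*Proof Sketch.* The conversion is Track with targets $\tilde x_i/(\kappa w_i)$. For the lower bound, the fractional algorithm spreads its capacity evenly over a long sequence, whose values are chosen by the hedging adversary. See Appendix A.7. ∎

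Since $\ln\kappa\le1+H/k$, the argument of Corollary 3.4 applies here too. As $\epsilon\to0$ and $\theta\to\infty$, the optimal loss satisfies
$$\ln\kappa^*-1+1/\kappa^*=(1+o(1))\tau.$$
When also $\tau\to0$, this gives $\kappa^*=1+(1+o(1))\sqrt{2\tau}$. Our conversion stores one number, whereas Fr2Int stores counters for every value class.

## 6 Conclusion

For deterministic algorithms with a critical-value prediction, indivisibility rules out ratio $2$ already at value ranges of order $\epsilon^{-1/2}$. We have determined its cost asymptotically for trusted predictions, untrusted predictions and general conversions. The exact constant in the $\epsilon^{-1/2}$ threshold remains open. Our ratios are also worst-case over the total weight $\hat\omega$ of critical items, and it would be interesting to find the integral counterpart of the finer ratio $1+\min\{1,\hat\omega\}$ of DKL+.

## A Appendix

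### A.1 Related Work

**Knapsack and search.** Without predictions, the optimal ratio for infinitesimal items is $1+\ln\theta$ (Zhou et al., 2008). Lorenz et al. (2009) solve the related discrete $k$-search problem. Other prediction models are studied by Im et al. (2021), Sun et al. (2021) and Balseiro et al. (2023). Beyhaghi et al. (2026) separate fractional from integral knapsack with predictions in random order, using items as large as the knapsack.

**Online rounding.** With equal weights and an oblivious adversary, randomized rounding can be lossless in expectation (Naor et al., 2025; Nekouyan et al., 2025; Zargari et al., 2025). Our hard instances have equal weights, so the adversary model matters.

**Origins of the techniques.** The identity in Lemma 3.2 is the binomial replication of a call option (Cox et al., 1979), and Cover (1965) uses similar backward averaging for sequential prediction. Here the algorithm's decisions play the role of stock movements, and item values play the role of the hedge. The process (3) is the wealth of a Kelly (1956) gambler. Exponential potentials of this kind are a standard tool for derandomization, both offline (Raghavan, 1988) and online (Alon et al., 2009). With zero targets, Track is a discrete version of the threshold rule of Zhou et al. The ladder below is the usual $k$-search adversary. Reserving capacity for critical items and splitting the input at $\ell$ and $u$ are ideas from DKL+.

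### A.2 The Hard Instances

Fix the prediction $[L,\sigma L]$, and scale values so that $u=1$ and $U=\theta/\sigma$. All items have the same weight $w\in(\frac1{k+1},\frac1k)$. Thus exactly $k$ items fit, and any $k$ items weigh less than $1$. We measure profit in units of $w$. Fix a $c$-consistent algorithm.

**Ladder step.** Suppose the current profit is $A<kv/\gamma$, and the algorithm must remain $\gamma$-competitive when copies of value $v$ are appended. Then it accepts one of the next $k+1$ copies, since otherwise $\mathrm{OPT}\ge kv>\gamma A$. We stop at the first acceptance. The new profit satisfies
$$A+v<kv(1+\gamma/k)/\gamma,$$
so the step can be repeated with value $v(1+\gamma/k)$.

**Phase 1.** Take $\gamma=c$. Apply the ladder step $\lceil k/c\rceil$ times at value $\ell$. This is valid because fewer than $k/c$ items have been accepted before each of these steps. Then apply it once at each value $\ell(1+c/k)^t\le1$, for $t=1,2,\dots$ The prediction is correct throughout. The number of accepted items is
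$$J=\Big\lceil\frac kc\Big\rceil+\Big\lfloor\frac{\ln\sigma}{\ln(1+c/k)}\Big\rfloor.$$
Feasibility gives $J\le k$. The number of free slots, $K=k-J$, therefore satisfies
$$0\le K\le k-1,\qquad|K-k(1-\mu)|<1.\tag{5}$$

**Phase 2.** Let $X\sim\mathrm{Bin}(k,\rho)$. For integers $j\le K$, put
$$T_j=1+\frac k{\mathbb E(X-j)^+}.$$

**Lemma A.1.** *If $T_j\le U$, the adversary can force at least $j+1$ further acceptances using values at most $T_j$.*

*Proof.* Apply Lemma 3.2 with $n=k$, $y=\rho$ and $T=T_j$. The new items weigh less than $1$, so they all fit and the prediction remains correct. Phase 1 earned at most $J$, so consistency requires $\sum_iv_i(z_i-\rho)\ge-J$. If $N_k\le j$, however, this sum equals
$$N_k-\rho k-k\ \le\ K-\rho k-k\ <\ -J.\qquad∎$$

Since $K+1$ further items do not fit, we conclude that
$$\theta/\sigma<T_K.\tag{6}$$

**Phase 3.** Suppose the algorithm is also $R$-robust. We claim that
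$$\theta/\sigma<2R\,T_j\,(1+R/k)^{K-j}\qquad\text{for every integer }j\le K.\tag{7}$$
If this fails for some $j$, then $T_j\le U$ and Lemma A.1 applies. Afterwards, fewer than $K-j$ slots are free and the profit is at most $kT_j$. Ladder steps with $\gamma=R$, starting at value $2RT_j$, force $K-j$ more acceptances using values at most $U$. This contradicts feasibility.

### A.3 Proof of Theorem 3.1

Here $\sigma=1$ and $K=\lfloor(1-\rho)k\rfloor$. By (6), it suffices to bound $\mathbb E(X-K)^+$ from below. Since $k\ln^2(c-1)\le k(c-2)\ln(c-1)=c\Gamma$, we have
$$\sqrt k\,\ln(c-1)\le(c+\Gamma)/2.\tag{8}$$

Let $d=\lceil\sqrt k/(c+\Gamma)\rceil$, so that $d\le\lceil k/c\rceil=k-K$. Fix $i$ with $K<i\le K+d$. Then $0<i-(1-\rho)k\le d$. For $Y\sim\mathrm{Bin}(k,1-\rho)$,
$$\frac{\Pr[X=i]}{\Pr[Y=i]}=(c-1)^{k-2i}\ge e^{-\Gamma}(c-1)^{-2d}\ge\frac{e^{-\Gamma-1}}{c^2},$$
where the last step uses (8).

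Next we bound $\Pr[Y=i]$. If $c\le k$, then (1) and $d^2\le2k/c^2+2$ give
$$k\,\mathrm{KL}(i/k,1-\rho)\le\frac{2cd^2}k\le\frac4c+\frac{4c}k\le6.$$
If $c>k$, then $i=k$, and the left side equals $-k\ln(1-\rho)\le2$. In both cases, (1) gives $\Pr[Y=i]\ge e^{-6}/\sqrt{2k}$.

Summing $(i-K)\Pr[X=i]$ over these $d$ values of $i$,
$$\mathbb E(X-K)^+\ge\frac{d^2}2\cdot\frac{e^{-\Gamma-7}}{c^2\sqrt{2k}}\ge\frac{\sqrt k\,e^{-\Gamma-7}}{2\sqrt2\,(c+\Gamma)^4}.$$
Thus $\theta<T_K\le e^9(c+\Gamma)^4\sqrt k\,e^\Gamma$. ∎

### A.4 Proof of Theorem 3.3

Scale values so that $\hat v=1$. In this proof, indices range over the high items. Their values lie in $(1,\theta]$, and their total weight is $h<1$. We construct an online *selector* for these items that satisfies
$$W:=\sum_iw_iz_i\le1-\rho-\epsilon,\qquad\sum_iv_iw_iz_i\ge\rho\sum_i(v_i-1)w_i.\tag{9}$$

Given a selector, the algorithm also keeps a *reserve*. While the reserve weighs less than $\rho$, it takes every item of value at least $1$ that the selector does not take. The total accepted weight is then at most $1$. If the reserve never reaches weight $\rho$, every item of value at least $1$ is accepted, which is optimal. Otherwise,
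$$\mathrm{ALG}\ge\rho\Big(1+\sum_i(v_i-1)w_i\Big)\ge\rho\,\mathrm{OPT}.$$
It remains to establish (9).

**(a)** Here $\rho=1/2$. Let $y=\frac12-\frac1{4\theta}$ and $D_t=\sum_{i\le t}w_i(z_i-y)$, and post $p_i=kD_{i-1}/2$. By (2) and $(D_i-D_{i-1})^2\le\epsilon w_i$,
$$\sum_iv_iw_i(z_i-y)\ge\frac k4\Big(D_n^2-\sum_i(D_i-D_{i-1})^2\Big)\ge-\frac h4.$$
Since $yv_i-\frac14\ge\frac12(v_i-1)$, the profit bound in (9) holds.

An item is accepted only if $D_{i-1}\le2\theta\epsilon$, so $D_t\le2\theta\epsilon+\epsilon$ at all times. The hypothesis gives $2\theta\epsilon+2\epsilon\le4\theta\epsilon\le\frac1{4\theta}$. Hence $W=D_n+yh\le\frac12-\epsilon$.

**(b)** Use (3) with $y_i=\rho$ and $r=c(c-2)$. Then
$$1+r=(c-1)^2,\qquad1+\rho r=c-1,\qquad\lambda=2k\ln(c-1),\qquad\Gamma=\lambda(\tfrac12-\rho).$$
Post the prices
$$p_i=\frac\rho\Gamma\Big(\frac{bP_{i-1}}{c-1}-\lambda\Big).$$
By (4), $P_n-1\ge\ln P_n\ge\lambda(W-h/2)$. So (2) and (3) give
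$$\sum_iv_iw_i(z_i-\rho)\ge\frac\rho\Gamma\big(P_n-1-\lambda(W-\rho h)\big)\ge-\rho h,$$
which is the profit bound in (9).

If item $t$ is accepted, then $p_t\le\theta$ and $P_t\le(c-1)P_{t-1}$. Using $\lambda\le b$ and $c\Gamma/b=\ln(c-1)/c$,
$$P_t\le(c-1)^2\,\frac{\lambda+c\Gamma\theta}b\le(c-1)^2\Big(1+\frac{\theta\ln(c-1)}c\Big)\le e^{\Gamma-\lambda\epsilon}.$$
The last bound is at least $1=P_0$, and rejections decrease $P$, so it holds for all $t$. Thus $\lambda(W-\frac12)\le\Gamma-\lambda\epsilon$, that is, $W\le1-\rho-\epsilon$.

**The final claim.** Let $\theta\le\sqrt k\,e^\Gamma/(c+\Gamma)^7$. If $e^\Gamma<2c^4$, then $\theta\le2\sqrt k/c^3\le\sqrt k/4$, and (a) applies. Otherwise $c>2$ and $1\le e^\Gamma/(2c^4)$. By (8), also $\theta\ln(c-1)/c\le e^\Gamma/(2c^4)$, so (b) applies. ∎

### A.5 Proof of Lemma 4.1

For Track, (3) gives
$$\sum_{i\le t}p_iw_i(z_i-y_i)=\frac ab(P_t-1).\tag{10}$$

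**(i)** An acceptance does not decrease $P$. After a rejection, $P_i\ge P_{i-1}f_i=p_i/a>v_i/a\ge1$. Hence $P_t\ge1$ for all $t$, and (2) and (10) prove the claim for Track. The initial items of $\mathrm{Track}^+$ are accepted in full, so the claim holds for it too.

**(ii)** If nothing is accepted, there is nothing to prove. Otherwise, at the last acceptance $t$,
$$P_t\le P_{t-1}f_t=(1+r)p_t/a\le(1+r)a'/a.$$
Now apply (4). The initial phase of $\mathrm{Track}^+$ adds weight at most $1/b+\epsilon$.

**(iii)** If the initial phase never ends, every item is accepted. Otherwise, assign price $a$ to the initial items, and put $p^*=a\max_{t\ge0}P_t$. Every price is at most $p^*$. Split the profit as $\Pi+S$, where
$$\Pi=\sum_ip_iw_iz_i,\qquad S=\sum_i(v_i-p_i)^+w_i.$$
The initial phase contributes at least $a/b$ to $\Pi$. By (10), the remaining items contribute at least $(p^*-a)/b$. Therefore $\Pi\ge p^*/b$, and
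$$\mathrm{OPT}\le p^*+\sum_i(v_i-p^*)^+w_i\le b\Pi+S\le\max\{1,b\}(\Pi+S).\qquad∎$$

### A.6 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Put $\bar r=R/k$. We choose $j\le K$ so that the right side of (7) is at most $8R^5e^\Psi$.

*Case (i): $k\le R^2$.* Let $q(r)=\rho(1+r)/(1+\rho r)$. Take the smallest $r\in[0,\bar r]$ with $(k+1)q(r)\ge K+1$, or $r=\bar r$ if there is none. Let $i=\lfloor(k+1)q(r)\rfloor$ and $j=\min\{i-1,K\}$.

The integer $i$ is a mode of $\mathrm{Bin}(k,q(r))$, so it has probability at least $1/(k+1)$ under that law. Changing the success probability back to $\rho$ gives
$$\Pr[X=i]\ge\frac{(1+\rho r)^k}{(k+1)(1+r)^i}.$$
Since $i>j$, we also have $T_j\le(k+1)/\Pr[X=i]$.

By the choice of $r$ and the continuity of $q$, one of the following holds:

- $r=0$ and $j=K$;
- $i=K+1$ and $j=K$;
- $r=\bar r$ and $j=i-1$.

In each case, $(1+r)^i(1+\bar r)^{K-j}=(1+r)^{K+1}$. By (5), the right side of (7) is therefore at most
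$$2R(k+1)^2\frac{(1+r)^{K+1}}{(1+\rho r)^k}\le2R(k+1)^2(1+\bar r)^2e^\Psi\le8R^5e^\Psi.$$
The last step uses $(k+1)(1+\bar r)\le R^2+\frac32R+1\le2R^2$.

*Case (ii): $k>R^2$.* Take $j=\min\{K,\lfloor\rho k-k/R\rfloor\}$. Then $\mathbb E(X-j)^+\ge\rho k-j\ge k/R$, so $T_j\le1+R$.

If $j<K$, then (5) gives $K-j\le k(1-\mu)-\rho k+k/R+2$. Consequently,
$$(K-j)\ln(1+\bar r)\le\Psi+k\big[\ln(1+\rho\bar r)-\rho\ln(1+\bar r)\big]+1+2\bar r\le\Psi+\tfrac94.$$
Here we used that the bracket is at most $\rho\bar r^2/2$, that $k\bar r^2<1$, and that $\bar r\le\frac12$. The same bound holds if $j=K$, since $\Psi\ge0$. The right side of (7) is thus at most $2R(1+R)e^{\Psi+9/4}\le8R^5e^\Psi$. ∎

*Proof of Corollary 4.4.* As $k\to\infty$, we have $\mu\to m/c$, and the error terms in Theorems 4.2 and 4.3 are $o(k)$. Dividing by $k$ proves (a).

For $c>1+m$, differentiation shows that $(1-m/c)\ln(1+r)-\ln(1+r/c)$ is maximized over $r\ge0$ at $r=c(c-1-m)/m$. The maximum equals $\mathrm{KL}(1-m/c,1/c)$, which increases from $0$ to $\infty$ as $c$ increases from $1+m$. Hence $c_\tau$ is well defined, and (a) gives the positive part of (b).

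For the negative part, we may assume $1+m<c<c_\tau$. By (6), (1) and (5), a $c$-consistent algorithm requires
$$\frac{e^{\tau k}}\sigma<T_K\le\frac{k+1}{\Pr[X=K+1]}\le e^{k(\mathrm{KL}(1-m/c,\,1/c)+o(1))}.$$
This fails for large $k$. ∎

### A.7 Proof of Theorem 5.1

**Upper bound.** Run $\mathrm{Track}(L,\kappa-1)$ with $y_i=\tilde x_i/(\kappa w_i)$. Lemma 4.1(i) gives the required profit. Since $\sum_iw_i\ln(1+ry_i)\le r/\kappa=1-1/\kappa$, Lemma 4.1(ii) bounds the accepted weight by
$$\frac1k+\frac{\ln\theta+k(1-1/\kappa)}{k\ln\kappa}.$$
This is at most $1$ when $\ln\theta\le H-\ln\kappa$.

**Lower bound.** Scale values so that $L=1$, and suppose a conversion with loss $\kappa$ exists. Offer $n>k$ items of weight $1/k$, each with $\tilde x_i=1/n$. Choose their values by Lemma 3.2, with $y=k/(\kappa n)$, $j=k$ and $T=\theta$. The conversion must have $N_n\le k$ and $\sum_iv_i(z_i-y)\ge0$. Hence
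$$(\theta-1)\,\mathbb E(X_n-k)^+\le k(1-1/\kappa).$$
Let $n\to\infty$. By Fatou's lemma, the same inequality holds with $X_n$ replaced by a Poisson variable $Z$ of mean $k/\kappa$.

It remains to estimate $\mathbb E(Z-k)^+$. We have
$$H=k\int_1^\kappa\frac{x-1}{x^2}\,dx\ge\frac k\kappa\int_1^\kappa\frac{\ln x}x\,dx=\frac{k\ln^2\kappa}{2\kappa},$$
so $\sqrt k\ln\kappa\le\kappa+H$. Put $d=\lceil\sqrt k/(\kappa+H)\rceil$. Then $d^2\le4k$ and $\kappa^{-d}\ge1/(e\kappa)$. The bound $k!\le e\sqrt k\,(k/e)^k$ gives $\Pr[Z=k]\ge e^{-H-1}/\sqrt k$. For $1\le t\le d$,
$$\Pr[Z=k+t]=\Pr[Z=k]\,\kappa^{-t}\prod_{s=1}^t\Big(1+\frac sk\Big)^{-1}\ge\Pr[Z=k]\,\kappa^{-d}e^{-d^2/k}\ge\frac{e^{-H-6}}{\kappa\sqrt k}.$$
Multiplying by $t$ and summing,
$$\mathbb E(Z-k)^+\ge\frac{\sqrt k\,e^{-H-6}}{2(\kappa+H)^3}.$$
Finally, $k(1-1/\kappa)\le k\ln\kappa\le\sqrt k\,(\kappa+H)$. Therefore
$$\theta\le1+2e^6(\kappa+H)^4e^H\le e^7(\kappa+H)^4e^H.\qquad∎$$
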